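\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\e}{\mathfrak{e}}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\newtheorem{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newtheorem{myprop}{Proposition}
\newtheorem{myrem}{Remark}
\newtheorem{mythm}{Theorem}
\newtheorem{mycor}{Corollary}

\begin{document}
\title{Reachability of linear networks with unilateral inputs:
a counterexample and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a linear network is driven by nonnegative inputs of unrestricted size,
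its reachable states form a convex cone. The main theorem of Ancona, Lo
Iudice, Coppola, De Lellis and Garofalo (2022) describes this cone, and the
largest subspace in it, by a finite list of eigenvectors. We show that both
statements fail on a network of three nodes, so the theorem cannot be proved
as stated. We then give a short proof of a corrected theorem, valid for all
finite-dimensional linear time-invariant systems in continuous time. The
reachable set is a finite union of relative interiors of cones generated by
impulse responses, and its largest subspace is the controllable subspace of
the inputs that survive a repeated sign test. The equivalence of reachability
and controllability of a node subset, which those authors derived from their
theorem, is true, and we prove it directly at full strength.
\end{abstract}

\section{Introduction}
Many of the actuators available in a network work in one direction only: a
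cable pulls, a generator supplies power, a drug inhibits a gene. For linear
dynamics, complete controllability with such unilateral inputs has been
understood since the work of Saperstone and Yorke \cite{SY} and Brammer
\cite{Br}; see also \cite{HS}. Lindmark and Altafini \cite{LA} used this
theory to choose the driver nodes of a network.

Less is known when only part of the state can be controlled. For
single-input systems in discrete time, Benvenuti and Farina \cite{BF}
computed the dimension of the largest reachable subspace and gave conditions
for polyhedrality. In continuous time, Eden et al.\ \cite{Eden} gave
necessary and sufficient conditions for output controllability with
nonnegative inputs, and Tuna \cite{Tuna} studied the relative control of a
pair of nodes in an array. Ancona et al.\ \cite{An} proposed an explicit
answer for networks. Their Theorem~1 identifies the reachable set with a
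polyhedral cone generated by eigenvectors, and their results on node subsets
are deduced from it.\footnote{Statement numbers refer to the arXiv version of
\cite{An}.}

That theorem has no proof, simple or otherwise, because it is false
(Proposition~\ref{prop:false}). In this note we replace each of its two
statements by a correct one, with no assumption on the system matrices
(Theorem~\ref{thm:main}). The proof uses elementary convexity and the fact
that an oscillation is cancelled by a copy of itself shifted by half a period.
It invokes neither Brammer's theorem nor any result of \cite{An}. We deduce
exactly when the reachable set is finitely generated
(Corollary~\ref{cor:poly}). Finally, we prove the equivalence stated in
\cite[Thm.~3]{An} without the false theorem (Theorem~\ref{thm:nodes}), and we
revisit the sample network of that paper.

\section{Preliminaries}
We write $\e_i$ for the $i$-th coordinate vector, and read inequalities
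between vectors entrywise. The sets of finite linear combinations and of
finite nonnegative combinations of elements of $\D$ are $\Span\D$ and
$\Span^+\D$; both are $\{0\}$ if $\D$ is empty. All our cones contain $0$. For
a convex cone $\C\subseteq\Real^n$, $\cl\C$ is its closure, $\ri\C$ is its
interior relative to $\Span\C$, and the lineality space $\C\cap-\C$ is the
largest subspace it contains. We use the following textbook facts
\cite[Secs.~6, 11, 18, 19]{Ro}.
\begin{itemize}
\item[(F1)] Convex sets with equal closures have equal relative interiors.
\item[(F2)] (Separation.) A point $x\in\Span\C$ is in $\ri\C$ if and only if
$p^\T x>0$ for every nonzero $p\in\Span\C$ that is nonnegative on $\C$. If
$\C\ne\Real^n$, some nonzero $p\in\Real^n$ is nonnegative on $\C$.
\item[(F3)] A finitely generated cone is closed. A closed convex cone without
lines is generated by its extreme rays. An extreme ray that meets the relative
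interior of a convex subset of the cone contains that subset.
\end{itemize}
Fact (F3) is needed only for Corollary~\ref{cor:poly}.

\section{Problem formulation}
Consider a network of $n$ scalar nodes with dynamics
\begin{equation}\label{eq:net}
\dot x(t)=Ax(t)+Bu(t),\qquad u(t)\ge0,
\end{equation}
where $A\in\Real^{n\times n}$, $B=[b_1,\dots,b_m]\in\Real^{n\times m}$ and $u$
is locally integrable. Set $M=\{1,\dots,m\}$. Assumption~1 of \cite{An} also
requires each $b_j$ to be of the form $\pm\e_i$. Our counterexamples meet this
requirement, and our theorems do not need it.

With $v(t)=u(T-t)$, the states reached from $x(0)=0$ at time $T$ form the
convex cone
\begin{equation}\label{eq:RT}
\R_T=\Big\{\int_0^T e^{At}Bv(t)\,dt\;:\;v\ge0\Big\}.
\end{equation}
Extending $v$ by zero shows that $\R_T$ increases with $T$. Hence the
\emph{reachable set} $\R=\bigcup_{T>0}\R_T$ is a convex cone, and
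$\Lin=\R\cap-\R$ is the largest reachable subspace.

For a set $\V_s$ of $s$ nodes, let $P\in\Real^{s\times n}$ be the matrix that
extracts their states from $x$.
\begin{mydef}\label{def:nodes}
The set $\V_s$ is unilaterally reachable if $P\R=\Real^s$. It is unilaterally
controllable if, for every $x(0)\in\Real^n$ and $y\in\Real^s$, some $T>0$ and
$u\ge0$ give $Px(T)=y$.
\end{mydef}

The problem is to determine $\R$, $\Lin$ and the controllable node subsets.
The answer in \cite{An} is expressed through a finitely generated cone
$\C_r(B)$, which we only need when $A$ has distinct eigenvalues $\lambda_i$.
Let $l_i$ and $r_i$ be left and right eigenvectors with $l_i^\T r_i=1$. Each
$i$ with $l_i^\T B\neq0$ contributes to $\C_r(B)$ the generators
\[
\begin{cases}
r_i, & \text{if $\lambda_i$ is real and } l_i^\T B\ge0,\\
-r_i, & \text{if $\lambda_i$ is real and } l_i^\T B\le0,\\
\pm\Re(r_i),\ \pm\Im(r_i), & \text{otherwise.}
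\end{cases}
\]
Theorem~1 of \cite{An} asserts that (i) $\R=\C_r(B)$ and (ii) $\Lin$ is the
lineality space of $\C_r(B)$. Theorem~2 and Corollary~1 there assert that
$\V_s$ is reachable and controllable whenever $P\C_r(B)=\Real^s$.

\begin{myprop}\label{prop:false}
All of these assertions fail for the directed cycle
\[
\dot x_1=x_3+u,\qquad \dot x_2=x_1,\qquad \dot x_3=x_2 .
\]
\end{myprop}
\begin{proof}
Here $B=\e_1$ and the eigenvalues are the cube roots of unity. For the
eigenvalue $1$ we have $l=r=(1,1,1)^\T/\sqrt3$, so $l^\T B>0$. The other two
left eigenvectors have no zero entry, and the real and imaginary parts of the
corresponding right eigenvectors span the plane $x_1+x_2+x_3=0$. Therefore
\[
\C_r(B)=\{x: x_1+x_2+x_3\ge0\}.
\]
This cone contains a plane, and $P\C_r(B)=\Real^2$ for every pair of nodes.
However, $A$ and hence $e^{At}$, $t\ge0$, have nonnegative entries, so
$\R\subseteq\Real^3_{\ge0}$. Thus $\Lin=\{0\}$, and not even a single node is
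unilaterally reachable.
\end{proof}

\begin{myrem}\label{rem:gap}
The example is unaffected by replacing $\R$ with its closure, or $A$ with the
stable matrix $A-2I$. The argument in \cite{An} finds the values that each
modal coordinate $l_i^\T x=\int_0^Te^{\lambda_it}l_i^\T Bv(t)\,dt$ can take.
For distinct eigenvalues, this does prove $\R\subseteq\C_r(B)$. The reverse
inclusion would require these coordinates to be assigned independently,
whereas they all depend on the same nonnegative input.
\end{myrem}

\section{Unilateral reachability of states and of node subsets}
For a set of inputs $S\subseteq M$, define
\begin{align*}
\C_S&=\Span^+\{e^{At}b_j: t\ge0,\ j\in S\},\\
\X_S&=\Span\C_S=\Span\{A^kb_j: 0\le k<n,\ j\in S\},\\
\K_S&=\{p\in\X_S: p^\T e^{At}b_j\ge0\ \ \forall t\ge0,\ j\in S\}.
\end{align*}
Thus $\X_S$ is the usual controllable subspace of these inputs, and it is
$A$-invariant. Let $\R^S\subseteq\R$ be the convex cone of states reachable
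with the inputs in $S$ alone. Then
\begin{equation}\label{eq:cl}
\cl\R^S=\cl\C_S .
\end{equation}
Indeed, for such inputs the integrand in \eqref{eq:RT} lies in $\C_S$.
Conversely, $e^{At}b_j$ is the limit of
$h^{-1}\int_t^{t+h}e^{A\tau}b_j\,d\tau\in\R^S$ as $h\downarrow0$.

\begin{mydef}\label{def:obs}
A vector $l\in\Real^n$ is an obstruction for $S$ if the numbers $l^\T b_j$,
$j\in S$, are nonnegative and not all zero, and there is $\lambda\in\Real$
such that $l^\T Ax=\lambda l^\T x$ for all $x\in\X_S$.
\end{mydef}

We \emph{prune} the inputs as follows. Start from $S=M$. As long as $S$ has an
obstruction, choose one, say $l$, and delete from $S$ every $j$ with
$l^\T b_j>0$. After at most $m$ rounds we are left with a set $S^\star$,
possibly empty, that has no obstruction.

\begin{mythm}\label{thm:main}
For any real matrices $A$ and $B$ in \eqref{eq:net},
\begin{enumerate}
\item[(i)] the reachable set is $\R=\bigcup_{S\subseteq M}\ri\C_S$;
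\item[(ii)] the largest reachable subspace is $\Lin=\X_{S^\star}$, whichever
obstructions are chosen in the pruning.
\end{enumerate}
\end{mythm}
\begin{proof}
\emph{Statement (i).} By \eqref{eq:cl} and (F1),
$\ri\C_S=\ri\R^S\subseteq\R$. Conversely, let $x=\int_0^Te^{At}Bv(t)\,dt$ with
$v\ge0$, and let $S$ consist of the $j$ for which $v_j$ is not almost
everywhere zero. Then $x\in\X_S$. Take any nonzero $p\in\K_S$. The analytic
functions $p^\T e^{At}b_j$, $j\in S$, are nonnegative for $t\ge0$. They are
not all identically zero, because $p\in\X_S$. So one of them is positive at
all but finitely many points of $[0,T]$, and
\[
p^\T x=\sum_{j\in S}\int_0^T p^\T e^{At}b_j\,v_j(t)\,dt>0 .
\]
By (F2), $x\in\ri\C_S$.

\emph{Statement (ii).} Let $v$ and $v'$ produce $x$ and $-x$ in
\eqref{eq:RT}, with a common $T$. Then $w=v+v'$ produces $0$. We show by
induction on the rounds that $w_j=0$ almost everywhere for each deleted $j$.
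If this holds outside the current set $S$, and $l$ is an obstruction for $S$,
then
\[
0=l^\T\!\int_0^Te^{At}Bw(t)\,dt
 =\sum_{j\in S}l^\T b_j\int_0^Te^{\lambda t}w_j(t)\,dt .
\]
All terms are nonnegative, so $w_j=0$ almost everywhere whenever
$l^\T b_j>0$, which completes the induction. Since $0\le v\le w$, we get
$x\in\X_{S^\star}$. Hence $\Lin\subseteq\X_{S^\star}$.

Conversely, $S^\star$ has no obstruction, so $\K_{S^\star}=\{0\}$ by
Lemma~\ref{lem:eig} below. By (F2) and Statement (i),
$\X_{S^\star}=\ri\C_{S^\star}\subseteq\R$. Hence $\X_{S^\star}\subseteq\Lin$.
\end{proof}

\begin{mylem}\label{lem:eig}
If $\K_S\ne\{0\}$, then $S$ has an obstruction.
\end{mylem}
\begin{proof}
Let $F:\X_S\to\X_S$ be the adjoint of the restriction of $A$ to $\X_S$. The
closed convex cone $\K_S$ is invariant under $e^{F\tau}$ for $\tau\ge0$,
because $(e^{F\tau}p)^\T e^{At}b_j=p^\T e^{A(t+\tau)}b_j$. Also
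$\K_S\cap-\K_S=\{0\}$, because the vectors $e^{At}b_j$ span $\X_S$. So a sum
of two nonzero elements of $\K_S$ is nonzero.

For a pair of eigenvalues $\alpha\pm i\omega$ of $F$ with $\omega>0$, put
\[
H=I+e^{(F-\alpha I)\pi/\omega}.
\]
By the previous paragraph, $H$ maps $\K_S\setminus\{0\}$ into itself. It
preserves every generalized eigenspace of $F$, and $H^n$ annihilates those of
$\alpha\pm i\omega$, since $1+e^{\pm i\pi}=0$. Start from any nonzero element
of $\K_S$ and apply $H^n$ for each such pair in turn. We obtain a nonzero
$p=\sum_\mu p_\mu\in\K_S$, where $\mu$ ranges over the \emph{real} eigenvalues
of $F$ and $(F-\mu I)^np_\mu=0$. Consequently,
\[
e^{Ft}p=\sum_\mu\sum_{k<n}\frac{t^ke^{\mu t}}{k!}(F-\mu I)^kp_\mu .
\]
Take the largest $\lambda$ with $p_\lambda\ne0$, and then the largest $k$ with
$l:=(F-\lambda I)^kp_\lambda\ne0$. We have $Fl=\lambda l$ and
\[
l=\lim_{t\to\infty}k!\,t^{-k}e^{-\lambda t}e^{Ft}p\in\K_S .
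\]
The functions $l^\T e^{At}b_j=e^{\lambda t}l^\T b_j$, $j\in S$, are thus
nonnegative. They are not all zero, as $0\ne l\in\X_S$. So $l$ is an
obstruction.
\end{proof}

\begin{myrem}
The substance of Lemma~\ref{lem:eig}, that a closed invariant cone without
lines contains an eigenvector unless it is $\{0\}$, is classical \cite{SV}.
The proof above is a continuous-time variant of Birkhoff's method
\cite{Bi,Sc}, which combines dominant terms with nonnegative combinations that
cancel unwanted eigenvalues. Duality is the standard route to Brammer's
criterion \cite{Br}, whose sufficiency part is the case $S^\star=M$,
$\X_M=\Real^n$ of Theorem~\ref{thm:main}(ii). The pruning follows the pattern
of facial reduction \cite{BW}, and index sets of inputs attached to the
eigenvalues also appear in \cite{Tuna}.
\end{myrem}

\subsection{Finitely generated reachable sets}
The failure in Proposition~\ref{prop:false} is not peculiar to complex
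eigenvalues. For the symmetric network $\dot x_1=x_2+u$, $\dot x_2=x_1$, we
have $e^{At}B=(\cosh t,\sinh t)^\T$, and Theorem~\ref{thm:main}(i) gives
\[
\R=\{0\}\cup\{x:0<x_2<x_1\},
\]
whereas $\C_r(B)=\{x:|x_2|\le x_1\}$. Here $\R$ is not closed, so no other
finite list of generators would work either. To see when such a list exists,
define
\[
\D=\Lin+\Span^+\{b_j: Ab_j\in\Lin+\Real b_j\}.
\]

\begin{mycor}\label{cor:poly}
The following are equivalent: (a) $\R$ is finitely generated; (b) $\R$ is
closed; (c) every column of $B$ lies in $\D$. When they hold, $\R=\D$.
\end{mycor}
\begin{proof}
The subspace $\Lin=\X_{S^\star}$ is $A$-invariant, and $\R$ and $\D$ are
unions of its cosets. Passing to the system induced on $\Real^n/\Lin$, we may
assume $\Lin=\{0\}$. Then $\D$ is generated by the columns of $B$ that are
eigenvectors of $A$. Each of these is reached by a constant input, so
$\D\subseteq\R$. Moreover, $\D$ is closed and invariant under $e^{At}$. Hence
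(c) and \eqref{eq:RT} give $\R=\D$, and so (a). By (F3), (a) implies (b).

Assume (b). By \eqref{eq:cl}, $\R$ contains every $\C_S$, and in particular
every column of $B$. Let $x\ne0$ lie on an extreme ray of $\R$, and choose $S$
with $x\in\ri\C_S$. By (F3), $\C_S$ is that ray. So $\X_S=\Real x$ is
$A$-invariant and some $b_j$, $j\in S$, is a positive multiple of $x$. Thus
$x\in\D$. Since $\R$ is generated by its extreme rays, $\R=\D$, and (c)
follows.
\end{proof}

In particular, \cite[Thm.~1(i)]{An} holds for a given pair $(A,B)$ exactly
when (c) holds and $\D=\C_r(B)$.

\subsection{Node subset reachability and controllability}
The equivalence of (a) and (b) below is \cite[Thm.~3]{An}, here for arbitrary
$B$. Its proof in \cite{An} treats the points of $\C_r(B)$ as reachable, so
another argument is needed. Condition (c) is the standard dual form of
positive output controllability, the subject of \cite{Eden}, and we claim no
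novelty for it. It takes the place of the condition in \cite[Thm.~2]{An}.

\begin{mythm}\label{thm:nodes}
For network \eqref{eq:net} and any node subset $\V_s$, the following are
equivalent:
\begin{enumerate}
\item[(a)] $\V_s$ is unilaterally reachable;
\item[(b)] $\V_s$ is unilaterally controllable;
\item[(c)] no nonzero $q\in\Real^s$ satisfies $q^\T Pe^{At}B\ge0$ for all
$t\ge0$.
\end{enumerate}
When they hold, one time $T$ serves for all initial states and all targets.
\end{mythm}
\begin{proof}
Assume (a). Since $\R_T$ increases with $T$, a single cone $P\R_T$ contains
the $2s$ vectors $\pm\e_i\in\Real^s$, and therefore equals $\Real^s$. For any
$x(0)$ and $y$ it contains $y-Pe^{AT}x(0)$, and the corresponding input gives
$Px(T)=y$. This proves (b) and the last claim. Taking $x(0)=0$ shows that (b)
implies (a).

By (F2), (a) fails if and only if some $q\ne0$ is nonnegative on $P\R$. By
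\eqref{eq:cl} with $S=M$, this means that $q$ is nonnegative on $P\C_M$, that
is, (c) fails.
\end{proof}

In \cite{An}, reachability is also used in the sense that every target can be
attained from every $x(0)$ with $Px(0)=0$. This property follows from (b) and
implies (a), so the theorem covers that reading too. We also recover
\cite[Cor.~2]{An}, once the lineality space of $\C_r(B)$ is replaced by
$\X_{S^\star}$.

\begin{mycor}\label{cor:bound}
Some unilaterally controllable node subset has $\dim\X_{S^\star}$ nodes.
\end{mycor}
\begin{proof}
A matrix whose columns form a basis of $\X_{S^\star}$ has
$s=\dim\X_{S^\star}$ independent rows. For the corresponding nodes,
$P\R\supseteq P\X_{S^\star}=\Real^s$, and Theorem~\ref{thm:nodes} applies.
\end{proof}

\section{Pruning algorithm}
The number $\lambda$ in Definition~\ref{def:obs} is necessarily a real
eigenvalue of $A$. For each such eigenvalue, the search for an obstruction is
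the linear feasibility problem
\begin{gather*}
l^\T(A-\lambda I)A^kb_j=0,\quad l^\T b_j\ge0\quad(j\in S,\ 0\le k<n),\\
\textstyle\sum_{j\in S}l^\T b_j=1 .
\end{gather*}
At most $m$ nonempty sets $S$ are examined. Hence, given the real eigenvalues
of $A$ exactly, $\Lin$ is found by solving at most $mn$ such problems.

\subsection*{Application to a sample network}
The example in \cite{An} has $B=[-\e_6,-\e_2]$ and
\[
A=\begin{bmatrix}
1&-4&0&0&0&0&0\\
4&1&0&0&0&0&0\\
1&0&3&0&-1&0&-1\\
0&0&1&4&1&0&4\\
0&0&0&0&2&-3&0\\
0&0&0&0&3&2&0\\
0&0&0&0&-3&0&0
\end{bmatrix}.
\]
It is reported there to have a reachable subspace of dimension five, with
nodes $1,\dots,6$ controllable. Left eigenvectors for the real eigenvalues
$0$, $3$, $4$ are
\begin{align*}
l_0^\T&=(0,0,0,0,-6,-9,-13),\\
l_3^\T&=(3,-6,30,0,0,0,-10),\\
l_4^\T&=(156,-208,1300,1300,-450,675,975),
\end{align*}
with $l_0^\T B=(9,0)$, $l_3^\T B=(0,6)$ and $l_4^\T B=(-675,208)$. The
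obstruction $l_0$ deletes the first input, and $l_3$ then deletes the second.
Hence $S^\star=\varnothing$, and the largest reachable subspace is $\{0\}$.

The conclusion about the six nodes is nevertheless correct. To check
Theorem~\ref{thm:nodes}(c), let $p\in\Real^7$ satisfy $p_7=0$ and
$p^\T e^{At}B\ge0$ for all $t\ge0$. Write
$p=c_0l_0+c_3l_3+c_4l_4+p'+p''$, with $p'\in\Span\{\e_5,\e_6\}$ and
$p''\in\Span\{\e_1,\e_2\}$. These two planes are invariant under $A^\T$, with
eigenvalues $2\pm3i$ and $1\pm4i$. Therefore
\begin{align*}
p^\T e^{At}b_1&=-675c_4e^{4t}+e^{2t}\sigma_1(t)+9c_0,\\
p^\T e^{At}b_2&=208c_4e^{4t}+6c_3e^{3t}+e^{t}\sigma_2(t),
\end{align*}
where $\sigma_1$ and $\sigma_2$ are sinusoids of amplitudes $\|p'\|$ and
$\|p''\|$. Nonnegativity for large $t$ forces $c_4=0$, then $p'=0$, and then
$c_0,c_3\ge0$. Now $0=p_7=-13c_0-10c_3$ gives $c_0=c_3=0$, and the second line
gives $p''=0$. Thus $p=0$, and the six nodes are unilaterally controllable
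although no line is reachable. In particular, the bound in
Corollary~\ref{cor:bound} can be far from tight.

\section{Conclusions}
The eigenvector description of the reachable cone in \cite{An} is false, and
so is the sufficient condition for node controllability derived from it. We
have given exact descriptions of the reachable set and of its largest
subspace, together with a direct proof that reachability and controllability
coincide for node subsets.

Two things promised by the original formula are not recovered. The node
criterion of Theorem~\ref{thm:nodes}(c) involves all $t\ge0$, and we have not
reduced it to a finite test. Nor have we addressed the optimal placement of
the inputs. The heuristic of \cite{An} can still propose candidate node
subsets, but their controllability must be checked separately, as we did for
the sample network.

\end{document}
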